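\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Bt}{\mathrm{B}}

\title{An elementary proof of the limit theorem for the plug-in estimator of lambda in the FOU(p) process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Kalemkerian (2022) proposed an explicit estimator of $\lambda$ for a FOU$(\lambda^{(p)},\sigma,H)$ process observed at $n$ points with step $\Delta$. He stated that it is strongly consistent and asymptotically normal when $1/2<H<3/4$ and $n\Delta^k\to0$ for some $k>1$. We give a short proof based on the spectral density and Lyapunov's central limit theorem. The proof also shows that the statement needs one correction. Strong consistency, and asymptotic normality around a deterministic center, hold under the original hypotheses. The center can be taken to be $\lambda$ if and only if $n\Delta^5\log^2\Delta\to0$, which is automatic for $k<5$ and can fail for every $k\ge5$. The same argument gives the limit variance in closed form and covers all $H\in(0,1)$ when $p\ge2$.
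\end{abstract}

AMS: 62M10

\section{Introduction}\label{introduction}

The FOU$(p)$ processes of Kalemkerian and Le\'on \cite{KL} are stationary Gaussian processes, built by applying $p$ Ornstein--Uhlenbeck operators to a fractional Brownian motion with scale $\sigma$ and Hurst parameter $H$. When the $p$ operators share one parameter $\lambda$, the variance is an explicit multiple of $\sigma^2\lambda^{-2H}$. In \cite{K} this relation is solved for $\lambda$. The variance is replaced by the empirical second moment, and $(H,\sigma)$ by quadratic variation estimators of the type studied in \cite{IL}. The resulting estimator $\widehat\lambda$ extends the one given for $p=1$ by Brouste and Iacus \cite{BI}; see also \cite{WXY} for that case. The main result of \cite{K} (Theorem 3, in Subsection 3.3) concerns $n$ equispaced observations of $[0,T]$, with step $\Delta=T/n$, such that
\begin{equation}\label{sampling}
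T\to+\infty,\qquad n\Delta^k\to0\ \text{ for some }k>1,\qquad \frac{T\log^2n}{n}\to0 .
\end{equation}
It asserts that, for $1/2<H<3/4$, $\widehat\lambda\to\lambda$ almost surely and $\sqrt T(\widehat\lambda-\lambda)$ has a centered Gaussian limit.

In this work we give a simpler proof, which uses no previous result about these estimators. The variance formula is one Beta integral. The three statistics that enter $\widehat\lambda$ are sums of squares of Gaussian variables, and one diagonalization handles all of them. An exact identity for $\log(\widehat\lambda/\lambda)$ then gives the theorem.

That identity also reveals a bias of exact order $\Delta^2\log(1/\Delta)$. For this reason \emph{the central limit theorem of \cite{K} is false as stated when $k\ge5$}. We prove the almost sure convergence under (\ref{sampling}) alone. We prove the central limit theorem for every sampling scheme in (\ref{sampling}) for which it is true, including all those with $1<k<5$. For the remaining schemes we prove it with the corrected center. The proof also works for $H<1/2$, a case left open in Section 4 of \cite{K}.

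Section \ref{preliminaries} defines the process. Section \ref{estimation} defines the estimators and states the results. Section \ref{comparison} compares the proof with earlier ones and credits the ideas it borrows. The conclusions are in Section \ref{conclusions} and the proofs in Section \ref{proofs}.

\section{Preliminaries}\label{preliminaries}

\begin{definition}
For $H\in(0,1)$, the fractional Brownian motion $\{B_H(t)\}_{t\in\R}$ is the continuous centered Gaussian process with $B_H(0)=0$ and $\E(B_H(t)-B_H(s))^2=|t-s|^{2H}$.
\end{definition}

The only fact about $B_H$ that we quote is the spectral form of its Wiener isometry \cite{PT}. Put $\mathcal F\varphi(x)=\int_\R e^{\ii xs}\varphi(s)\,ds$ and $c_H=\Gamma(2H+1)\sin(\pi H)/(2\pi)$. If $\varphi,\chi\in L^2(\R)$ are real and $\mathcal F\varphi,\mathcal F\chi\in L^2(|x|^{1-2H}dx)$, then
\begin{equation}\label{isometry}
\E\left(\int_\R\varphi\,dB_H\int_\R\chi\,dB_H\right)=c_H\int_\R\mathcal F\varphi(x)\,\overline{\mathcal F\chi(x)}\,|x|^{1-2H}dx .
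\end{equation}

\begin{definition}[\cite{KL}]
Let $\lambda,\sigma>0$ and let $p\ge1$ be an integer. We write $\{X_t\}_{t\in\R}\sim\mathrm{FOU}(\lambda^{(p)},\sigma,H)$ for the continuous centered Gaussian process
\begin{equation}\label{fou}
X_t=\sigma\int_{-\infty}^te^{-\lambda(t-s)}\sum_{j=0}^{p-1}\binom{p-1}{j}\frac{(-\lambda(t-s))^j}{j!}\,dB_H(s).
\end{equation}
\end{definition}

\begin{remark}
The kernel in (\ref{fou}) is smooth and decays exponentially, so the pathwise and Wiener integrals coincide. The case $p=1$ is the fractional Ornstein--Uhlenbeck process of \cite{CKM}.
\end{remark}

\section{Parameter estimation}\label{estimation}

We observe $X_\Delta,X_{2\Delta},\dots,X_{n\Delta}$, where $\Delta$ and $T=n\Delta$ depend on $n$. The estimators below are those of \cite{K}.

\subsection{Estimation of $H$ and $\sigma$}

As in \cite{K}, we fix a filter of order at least $2$. This is a nonzero real vector $a=(a_0,\dots,a_m)$ with $\sum_ja_j=\sum_jja_j=0$.

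\begin{definition}
The quadratic variations of the sample at the scales $s=1,2$ are
\[
V_s=\frac1n\sum_{i=1}^{n-sm}\Big(\sum_{j=0}^ma_jX_{(i+sj)\Delta}\Big)^2 .
\]
With $b(h)=-\frac12\sum_{i,j}a_ia_j|i-j|^{2h}$, the estimators of $H$ and $\sigma$ are given by
\begin{equation}\label{Hsigma}
\widehat H=\frac12\log_2\frac{V_2}{V_1},\qquad \widehat\sigma^2=\frac{V_1}{\Delta^{2\widehat H}\,b(\widehat H)} .
\end{equation}
\end{definition}

In \cite{K}, $V_1$ and $V_2$ are called $V_{n,a}$ and $V_{n,a^2}$, and the outer sum starts at $i=0$. The proofs apply to both conventions.

Let $A(y)=\sum_ja_je^{\ii jy}$. The number $b(H)$ is the variance of $\sum_ja_jB_H(j)$, so (\ref{isometry}) gives $b(H)=c_H\int_\R|A(y)|^2|y|^{-1-2H}dy$. Hence $b>0$ on $(0,1)$, and
\[
\nu(y)=\frac{c_H}{b(H)}\,|A(y)|^2|y|^{-1-2H}
\]
is a probability density. Since $|A(y)|\le C\min(y^2,1)$ for some constant $C$, we have
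\begin{equation}\label{kappa}
\nu(y)\le C(1+|y|)^{-1-2H},\qquad \kappa:=p\lambda^2\int_\R\frac{\nu(y)}{y^2}\,dy\in(0,+\infty).
\end{equation}

\subsection{Estimation of $\lambda$}

The two formulas in the next proposition are due to \cite{KL} and \cite{K} respectively. We prove both in Section \ref{proofs}.

\begin{proposition}\label{variance}
The process (\ref{fou}) is stationary, with covariance $r(t)=\int_\R e^{\ii tx}f(x)\,dx$, where
\begin{equation}\label{density}
f(x)=\sigma^2c_H\frac{|x|^{2p-1-2H}}{(\lambda^2+x^2)^p}=\sigma^2c_H|x|^{-1-2H}\Big(1+\frac{\lambda^2}{x^2}\Big)^{-p}.
\end{equation}
Its variance is
\begin{equation}\label{mu}
\mu_2=\sigma^2v(H)\lambda^{-2H},\qquad\text{where}\quad v(h)=\frac{h\,\Gamma(2h)}{(p-1)!}\prod_{i=1}^{p-1}(i-h).
\end{equation}
\end{proposition}

Solving (\ref{mu}) for $\lambda$ leads to
\begin{equation}\label{lambdahat}
\widehat\lambda=\left(\frac{\widehat\sigma^2\,v(\widehat H)}{\widehat\mu_2}\right)^{1/(2\widehat H)},\qquad\text{where}\quad\widehat\mu_2=\frac1n\sum_{i=1}^nX_{i\Delta}^2 .
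\end{equation}
If $\widehat H\notin(0,1)$, then $\widehat\lambda$ may be given any value. Almost surely this will happen for only finitely many $n$. We write $\Bt$ for the Beta function.

\begin{theorem}\label{main}
Let $\{X_t\}_{t\in\R}\sim\mathrm{FOU}(\lambda^{(p)},\sigma,H)$, with $0<H<3/4$ if $p=1$ and $0<H<1$ if $p\ge2$. Assume (\ref{sampling}), and put
\[
\alpha=\frac{\pi\lambda}{H^2}\,\frac{\Bt\left(2p-2H-\frac12,\,2H+\frac12\right)}{\Bt(p-H,H)^2}.
\]
Then:
\begin{enumerate}
\item $\widehat\lambda\overset{a.s.}{\to}\lambda$.
\item $\sqrt T(\widehat\lambda-\lambda_n)\overset{w}{\to}N(0,\alpha)$ for a deterministic sequence $\lambda_n$ that satisfies
\begin{equation}\label{bias}
\lambda_n-\lambda\sim-\frac{3\kappa\lambda}{H\log4}\,\Delta^2\log\frac1\Delta .
\end{equation}
\item If $n\Delta^5\log^2\Delta\to0$, and in particular if $k<5$ in (\ref{sampling}), then
\[
\sqrt T(\widehat\lambda-\lambda)\overset{w}{\to}N(0,\alpha).
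\]
If $n\Delta^5\log^2\Delta\not\to0$, then $\sqrt T(\widehat\lambda-\lambda)$ has no centered Gaussian limit.
\end{enumerate}
\end{theorem}

\begin{remark}
The condition in part 3 holds for $T=\log n$, and for $T=n^\beta$ with $0<\beta<4/5$. This includes all the examples given in \cite{K}. On the other hand, $\Delta=(n\log n)^{-1/5}$ satisfies (\ref{sampling}) for every $k\ge5$, while $n\Delta^5\log^2\Delta\to+\infty$. For this step, part 2 gives $\sqrt T(\widehat\lambda-\lambda)\to-\infty$ in probability.
\end{remark}

\begin{remark}
The constants can be checked on the classical Ornstein--Uhlenbeck process, where $p=1$, $H=1/2$ and $r(t)=\sigma^2e^{-\lambda|t|}/(2\lambda)$. The formula for $\alpha$ gives the familiar value $2\lambda$. For $a=(1,-2,1)$, the variance of a filtered observation is
\[
6r(0)-8r(\Delta)+2r(2\Delta)=2\sigma^2\Delta\left(1-\lambda^2\Delta^2/3+O(\Delta^3)\right).
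\]
The relative error $\lambda^2\Delta^2/3=\kappa\Delta^2$ is the source of the bias (\ref{bias}).
\end{remark}

\section{A comparison}\label{comparison}

In \cite{K}, formula (\ref{mu}) is obtained in the time domain. A double sum of singular integrals is shown to be a polynomial in $H$, and its degree and zeros are then determined. This takes up most of the proofs in that paper, and here it is replaced by the integral (\ref{beta}).

The limit theorem in \cite{K} follows the plan of \cite{BI}, which needs three further results:
\begin{itemize}
\item the asymptotic theory of $(\widehat H,\widehat\sigma)$, taken from \cite{KL,IL};
\item the approximation of $\widehat\mu_2$ by $T^{-1}\int_0^TX_t^2dt$ with error $o_P(T^{-1/2})$, for which a lemma on diffusions \cite{Kessler} is cited;
\item a central limit theorem for this integral, which \cite{BI} takes from \cite{HN} for $p=1$ and which is not supplied in \cite{K}.
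\end{itemize}
Our proof uses none of them. In place of the first we need only one moment bound (Lemma \ref{variations}). The other two disappear because we apply Lyapunov's theorem directly to the discrete sum. Lemma \ref{variations} also locates the error in the original statement. It gives
\[
\widehat H-H=-\Big(\frac{3\kappa}{\log4}+o(1)\Big)\Delta^2+O_P(n^{-1/2}),
\]
so the rate $\widehat H-H=O_P(n^{-1/2})$ used in \cite{K} fails when $n\Delta^4\to+\infty$.

The closest results on $\widehat\mu_2$ alone are those of \cite{DEKN} and \cite{EC}, for general stationary Gaussian processes. In \cite{DEKN} the central limit theorem goes through the time integral, and in our setting it requires $n\Delta^{2H+1}\to0$. In \cite{EC} the discrete sum is treated directly and this restriction is removed, under hypotheses on both $r$ and $r'$. Both papers rely on cumulant estimates and the optimal fourth moment theorem of Malliavin calculus. In return they obtain rates of convergence, which we do not.

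The individual tools used below are known. Diagonalizing a Gaussian sum of squares in order to apply a central limit theorem for independent variables is classical; see \cite{Begyn} for its use with quadratic variations. Our proof of the almost sure convergence of $\widehat\mu_2$ is a shortened form of the argument in Lemmas 3.1 and 3.8 of \cite{DEKN}. That mean reversion biases the estimation of $H$ has also been observed before; see \cite{Mouti} for $p=1$ and first order differences. We are not aware of an earlier statement of (\ref{bias}) or of the sharp condition in part 3 of Theorem \ref{main}.

\section{Conclusions}\label{conclusions}

The asymptotic behavior of $\widehat\lambda$ follows by elementary arguments from the spectral density (\ref{density}). Under the hypotheses of \cite{K}, and for a wider range of $H$, the estimator is strongly consistent and has Gaussian fluctuations of order $T^{-1/2}$. These fluctuations come only from $\widehat\mu_2$, and their variance does not depend on $\sigma$. The estimation of $H$ adds a negative bias, which is negligible exactly when $n\Delta^5\log^2\Delta\to0$.

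\section{Proofs}\label{proofs}

We write $\|\cdot\|_\eta$ for the norm of $L^\eta(\Omega)$. The letter $C$ denotes deterministic constants that may depend on $p,\lambda,\sigma,H,a,k$, but not on $n$. By (\ref{sampling}) we may assume that $n$ is so large that $1/n\le\Delta\le n^{-1/k}$.

\begin{proof}[Proof of Proposition \ref{variance}]
By the binomial theorem, the Fourier transform of the integrand in (\ref{fou}), extended by zero to $s>t$, is
\[
e^{\ii tx}\sum_{j=0}^{p-1}\binom{p-1}{j}\frac{(-\lambda)^j}{(\lambda+\ii x)^{j+1}}=e^{\ii tx}\frac{(\ii x)^{p-1}}{(\lambda+\ii x)^p}.
\]
Thus (\ref{isometry}) gives stationarity and (\ref{density}). For $\xi,\zeta>0$, the substitution $x^2=\lambda^2z$ gives
\begin{equation}\label{beta}
\int_\R\frac{|x|^{2\xi-1}}{(\lambda^2+x^2)^{\xi+\zeta}}\,dx=\lambda^{-2\zeta}\,\Bt(\xi,\zeta).
\end{equation}
Hence $\mu_2=\int f=\sigma^2c_H\lambda^{-2H}\Bt(p-H,H)$. This is (\ref{mu}), because $\Gamma(p-H)=\Gamma(1-H)\prod_{i=1}^{p-1}(i-H)$ and $\Gamma(H)\Gamma(1-H)=\pi/\sin(\pi H)$.
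\end{proof}

Theorem \ref{main} rests on three lemmas. In the last two, the hypotheses of the theorem are in force.

\begin{lemma}\label{squares}
Let $(Y_1,\dots,Y_N)$ be a centered Gaussian vector with $\E(Y_iY_j)=\rho(i-j)$ and $\rho(0)>0$. Put
\[
S=\sum_{i=1}^N\left(Y_i^2-\rho(0)\right),\qquad Q=\sum_{|j|<N}(N-|j|)\rho(j)^2,\qquad M=\sum_{|j|<N}|\rho(j)|.
\]
Then $\E S^4\le60\,Q^2$. Along any sequence of such vectors with $M^2/Q\to0$, we have $S/\sqrt{2Q}\overset{w}{\to}N(0,1)$.
\end{lemma}

\begin{lemma}\label{moment}
$\sqrt T(\widehat\mu_2-\mu_2)\overset{w}{\to}N\left(0,4\pi\int f^2\right)$ and $\widehat\mu_2\overset{a.s.}{\to}\mu_2$.
\end{lemma}

\begin{lemma}\label{variations}
For $s=1,2$ and $\delta>0$, put
\[
U_s=\frac{V_s}{\sigma^2b(H)(s\Delta)^{2H}},\qquad q(\delta)=\int_\R\Big(1+\frac{\lambda^2\delta^2}{y^2}\Big)^{-p}\nu(y)\,dy .
\]
Then $\|U_s-q(s\Delta)\|_4\le Cn^{-1/2}$, and $q(\delta)=1-\kappa\delta^2+o(\delta^2)$ as $\delta\to0$.
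\end{lemma}

\begin{proof}[Proof of Lemma \ref{squares}]
Let $\theta_1,\dots,\theta_N\ge0$ be the eigenvalues of the covariance matrix. Then $S$ has the law of $\sum_j\theta_j(Z_j^2-1)$, with $Z_j$ independent $N(0,1)$. The sum of the squared entries of the matrix is $Q$, and its absolute row sums are at most $M$. Hence $\sum_j\theta_j^2=Q$ and $\max_j\theta_j\le M$. Since $\E(Z_j^2-1)^2=2$ and $\E(Z_j^2-1)^4=60$,
\[
\E S^2=2Q,\qquad \E S^4=12Q^2+48\sum_j\theta_j^4\le60\,Q^2 .
\]
Finally $\sum_j\theta_j^4/Q^2\le M^2/Q$, so Lyapunov's condition holds when $M^2/Q\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{moment}]
\emph{Decay of $r$.} The hypothesis on $H$ gives $2p-2H>1/2$, so we can fix $\gamma\in(1/2,1)$ with $\gamma\le2p-2H$. By (\ref{density}), $f(x)\le Cx^{\gamma-1}$ and $|f'(x)|\le Cf(x)/x$ for all $x>0$. For $t>0$, split $r(t)=2\int_0^\infty f(x)\cos(tx)\,dx$ at $1/t$ and integrate the second piece by parts:
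\[
|r(t)|\le2\int_0^{1/t}f(x)\,dx+\frac2t\,f(1/t)+\frac2t\int_{1/t}^\infty|f'(x)|\,dx\le Ct^{-\gamma}.
\]
As $r$ is even and bounded, $|r(t)|\le C(1+|t|)^{-\gamma}$ on $\R$. In particular $r\in L^2(\R)$.

\emph{Normality.} Apply Lemma \ref{squares} to $Y_i=X_{i\Delta}$, $1\le i\le n$, so that $\sqrt T(\widehat\mu_2-\mu_2)=\sqrt{\Delta/n}\,S$. Write $[t]=\Delta\lfloor t/\Delta\rfloor$. Then $r([t])\to r(t)$ and $|r([t])|\le C(1+|t|)^{-\gamma}$. Dominated convergence and Plancherel's identity give
\[
\frac\Delta n\,Q=\int_\R\Big(1-\frac{|[t]|}{T}\Big)_+r([t])^2\,dt\longrightarrow\int r^2=2\pi\int f^2>0 .
\]
Also $\Delta M\le\int_{-T}^T|r([t])|\,dt\le CT^{1-\gamma}$. Therefore $M^2/Q=O(T^{1-2\gamma})\to0$, and the first claim follows.

\emph{Almost sure convergence.} Let $I(t)=\int_0^tX_u^2\,du$. Since $\mathrm{Cov}(X_t^2,X_u^2)=2r(t-u)^2$, we have $\E(I(t)/t-\mu_2)^2\le2t^{-1}\int r^2$. This is summable along $t=j^2$, so $I(j^2)/j^2\to\mu_2$ almost surely. As $I$ is nondecreasing and $(j+1)^2/j^2\to1$, it follows that $I(t)/t\to\mu_2$ almost surely when $t\to+\infty$.

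It remains to treat
\[
D_n=\widehat\mu_2-\frac{I(T)}T=\frac1T\int_0^T\left(X_{[t]+\Delta}^2-X_t^2\right)dt .
\]
From $f(x)\le\sigma^2c_H|x|^{-1-2H}$ and (\ref{isometry}) we get $\|X_t-X_u\|_2\le\sigma|t-u|^H$. Take $\eta=2k/H$. The variables being Gaussian,
\[
\|X_t^2-X_u^2\|_\eta\le\|X_t-X_u\|_{2\eta}\,\|X_t+X_u\|_{2\eta}\le C|t-u|^H .
\]
By Minkowski's inequality, $\E|D_n|^\eta\le C\Delta^{2k}\le Cn^{-2}$. This is summable, so $D_n\to0$ almost surely.
\end{proof}

\begin{proof}[Proof of Lemma \ref{variations}]
Let $Y_i=\left(\sigma^2b(H)(s\Delta)^{2H}\right)^{-1/2}\sum_ja_jX_{(i+sj)\Delta}$. Then $nU_s$ is a sum of $N=n+O(1)$ consecutive terms $Y_i^2$. By (\ref{density}) and the substitution $y=\Delta x$, the covariance of this sequence is
\[
\rho(j)=\int_\R e^{\ii jy}w(y)\,dy,\qquad w(y)=s\,\nu(sy)\Big(1+\frac{\lambda^2\Delta^2}{y^2}\Big)^{-p}\le s\,\nu(sy).
\]
In particular $\rho(0)=q(s\Delta)\le1$. By (\ref{kappa}), the periodic function $W(y)=\sum_{l\in\mathbb Z}w(y+2\pi l)$ is bounded uniformly in $y$ and $\Delta$. Since $\rho(j)=\int_{-\pi}^{\pi}e^{\ii jy}W(y)\,dy$, Parseval's identity gives $\sum_j\rho(j)^2\le C$. Hence $Q\le Cn$, and by Lemma \ref{squares}
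\[
\|U_s-q(s\Delta)\|_4\le\frac{\|S\|_4+|N-n|}{n}\le Cn^{-1/2}.
\]
For $z\ge0$, the quantity $1-(1+z)^{-p}$ lies in $[0,pz]$, and it is equivalent to $pz$ as $z\to0$. So $(1-q(\delta))/\delta^2\to\kappa$ by (\ref{kappa}) and dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $U=(U_1,U_2)$, $\bar u_n=(q(\Delta),q(2\Delta))$ and $\varepsilon_n=|U-\bar u_n|\log n$. By Lemma \ref{variations}, $\sum_n\E\varepsilon_n^4<\infty$ and $\|\sqrt T\varepsilon_n\|_4\le C(T\log^2n/n)^{1/2}$. Therefore
\begin{equation}\label{eps}
\varepsilon_n\overset{a.s.}{\to}0,\qquad \sqrt T\varepsilon_n\overset{P}{\to}0,\qquad U\overset{a.s.}{\to}(1,1).
\end{equation}
By (\ref{Hsigma}), $\widehat H=h(U)$, where $h(u)=H+\log(u_2/u_1)/\log4$. Thus $\widehat H\to H$ almost surely. Fix a closed disc $K\subset(0,\infty)^2$ centered at $(1,1)$ on which $0<h<1$. Almost surely, $U$ and $\bar u_n$ belong to $K$ for all large $n$, and we consider only such $n$.

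Let $\psi=\log(v/b)$, a smooth function on $(0,1)$. From (\ref{Hsigma}), (\ref{mu}) and (\ref{lambdahat}),
\[
(\widehat\lambda\Delta)^{2\widehat H}=e^{\psi(\widehat H)}\frac{V_1}{\widehat\mu_2}=(\lambda\Delta)^{2H}\,e^{\psi(\widehat H)-\psi(H)}\,U_1\,\frac{\mu_2}{\widehat\mu_2}.
\]
Taking logarithms, we obtain the exact identity
\begin{equation}\label{identity}
\log\frac{\widehat\lambda}{\lambda}=-\frac1{2\widehat H}\log\frac{\widehat\mu_2}{\mu_2}+R_n(U),\qquad R_n(u)=F(u)+G(u)\log\frac1{\lambda\Delta},
\end{equation}
where
\[
F(u)=\frac{\psi(h(u))-\psi(H)+\log u_1}{2h(u)},\qquad G(u)=\frac{h(u)-H}{h(u)} .
\]
The functions $F$ and $G$ do not depend on $n$, are smooth on $K$, and vanish at $(1,1)$.

Define $\lambda_n=\lambda\exp R_n(\bar u_n)$. Lemma \ref{variations} gives $\bar u_n=(1-\kappa\Delta^2,\,1-4\kappa\Delta^2)+o(\Delta^2)$. Hence $F(\bar u_n)=O(\Delta^2)$ and $G(\bar u_n)\sim-3\kappa\Delta^2/(H\log4)$. This proves (\ref{bias}), and in particular $\lambda_n\to\lambda$.

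Since $1/n\le\Delta\le1$, the function $R_n$ is Lipschitz on $K$ with constant $C\log n$. So (\ref{identity}) yields
\begin{equation}\label{final}
\left|\log\frac{\widehat\lambda}{\lambda_n}+\frac1{2\widehat H}\log\frac{\widehat\mu_2}{\mu_2}\right|\le C\varepsilon_n .
\end{equation}
Part 1 follows from (\ref{final}), (\ref{eps}) and Lemma \ref{moment}. The same three facts and Slutsky's lemma give
\[
\sqrt T\log\frac{\widehat\lambda}{\lambda_n}\overset{w}{\to}N\left(0,\frac{\pi\int f^2}{H^2\mu_2^2}\right).
\]
By part 1, $\widehat\lambda-\lambda_n=(\lambda+o(1))\log(\widehat\lambda/\lambda_n)$ almost surely. So $\sqrt T(\widehat\lambda-\lambda_n)$ has a centered Gaussian limit with variance $\pi\lambda^2\int f^2/(H^2\mu_2^2)$. This variance equals $\alpha$, because (\ref{beta}) gives
\[
\int f^2=\sigma^4c_H^2\lambda^{-4H-1}\Bt\left(2p-2H-\tfrac12,\,2H+\tfrac12\right),\qquad \mu_2=\sigma^2c_H\lambda^{-2H}\Bt(p-H,H).
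\]
This proves part 2.

Finally, $\sqrt T(\widehat\lambda-\lambda)=\sqrt T(\widehat\lambda-\lambda_n)+d_n$, where $d_n=\sqrt T(\lambda_n-\lambda)$ is deterministic. By (\ref{bias}), $d_n$ is equivalent to a negative constant times $(n\Delta^5\log^2\Delta)^{1/2}$. If this tends to $0$, the limit law is $N(0,\alpha)$. That is the case for $k<5$, since $n\Delta^5\log^2\Delta=n\Delta^k\cdot\Delta^{5-k}\log^2\Delta$. Otherwise, $d_n\to d\in[-\infty,0)$ along a subsequence. Along it, $\sqrt T(\widehat\lambda-\lambda)$ converges in law to $N(d,\alpha)$ if $d$ is finite, and in probability to $-\infty$ if not. This proves part 3.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Begyn} B\'egyn, A. (2007). Asymptotic expansion and central limit theorem for quadratic variations of Gaussian processes. \emph{Bernoulli} 13, 712--753.

\bibitem{BI} Brouste, A. and Iacus, S. M. (2013). Parameter estimation for the discretely observed fractional Ornstein--Uhlenbeck process and the Yuima R package. \emph{Computational Statistics} 28, 1529--1547. arXiv:1112.3777.

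\bibitem{CKM} Cheridito, P., Kawaguchi, H. and Maejima, M. (2003). Fractional Ornstein--Uhlenbeck processes. \emph{Electronic Journal of Probability} 8(3), 1--14.

\bibitem{DEKN} Douissi, S., Es-Sebaiy, K., Kerchev, G. and Nourdin, I. (2021). Berry--Esseen bounds of second moment estimators for Gaussian processes observed at high frequency. arXiv:2102.04810.

\bibitem{EC} Es-Sebaiy, K. and Chen, Y. (2026). New Berry--Esseen bounds for parameter estimation of Gaussian processes observed at high frequency. arXiv:2603.05163.

\bibitem{HN} Hu, Y. and Nualart, D. (2010). Parameter estimation for fractional Ornstein--Uhlenbeck processes. \emph{Statistics and Probability Letters} 80, 1030--1038.

\bibitem{IL} Istas, J. and Lang, G. (1997). Quadratic variations and estimation of the local H\"older index of a Gaussian process. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 33, 407--436.

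\bibitem{K} Kalemkerian, J. (2022). Parameter estimation for the FOU(p) process with the same lambda. arXiv:2202.00642.

\bibitem{KL} Kalemkerian, J. and Le\'on, J. R. (2019). Fractional iterated Ornstein--Uhlenbeck processes. \emph{ALEA, Latin American Journal of Probability and Mathematical Statistics} 16, 1105--1128.

\bibitem{Kessler} Kessler, M. (1997). Estimation of an ergodic diffusion from discrete observations. \emph{Scandinavian Journal of Statistics} 24, 211--229.

\bibitem{Mouti} Mouti, S. (2026). Rough volatility across assets. arXiv:2608.16749.

\bibitem{PT} Pipiras, V. and Taqqu, M. S. (2000). Integration questions related to fractional Brownian motion. \emph{Probability Theory and Related Fields} 118, 251--291.

\bibitem{WXY} Wang, X., Xiao, W. and Yu, J. (2023). Modeling and forecasting realized volatility with the fractional Ornstein--Uhlenbeck process. \emph{Journal of Econometrics} 232, 389--415.

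\end{thebibliography}

\end{document}
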